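# On the Stability of Quantized Parallel Restarted SGD under the Gossip Paradigm: A Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip-based training saves communication by running $K$ local updates per exchange. In the G-QPRSGD algorithm of Wu et al., the gossip correction is computed before the local updates and applied after them, and the known guarantees need a stepsize $O(1/K)$. We ask which mixing matrices keep this algorithm stable when the stepsize is fixed and $K$ is arbitrary. For convex quadratics, every positive definite mixing matrix does. For smooth convex objectives, we prove that on every network the exact threshold for the smallest eigenvalue is $(3-\sqrt5)/2\approx0.382$. Above it, the algorithm admits the stepsize $1/L$ for all $K$, and it tolerates a quantization variance that does not depend on $K$ or on the spectral gap. We determine this variance within a factor of 8. Below the threshold, the local models can diverge exponentially, even with exact gradients, lossless messages and strongly convex objectives that share their minimizer.

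## I. Introduction

Distributed training without a central server often relies on gossip, where each worker averages its model with those of its neighbours according to a mixing matrix $W$. Local updates make these exchanges less frequent, and quantization makes them shorter. The G-QPRSGD algorithm of Wu et al. [1] uses both techniques.

The order of its operations is unusual. A worker adds its local progress to a weighted average of the *old* models, so its gossip correction is $K$ updates out of date. The same order appears in methods that overlap communication with computation [2], [3]. The existing analyses control the resulting error by shrinking the stepsize $\gamma$ in proportion to $1/K$, so that $K$ local updates behave like one. The experiments of [1] and [3], however, keep the stepsize fixed while varying $K$. This leads to our question:

*Which mixing matrices keep the algorithm stable, at a fixed stepsize, for every number of local updates?*

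Let $\mu=1-\lambda_M(W)$, where $\lambda_M(W)$ is the smallest eigenvalue. Two standard tools suggest opposite answers. On convex quadratics, $\mu<1$ suffices for every $K$. On general convex objectives, the theory of averaged operators asks for $\mu<2/(K+1)$, which no fixed network satisfies for all $K$. The true condition is
$$\mu^2+\mu\le1,\qquad\text{that is,}\qquad \mu\le1/\varphi,\quad \varphi=\tfrac{1+\sqrt5}{2}.$$

**Table I.** Conditions for this update rule. Here $p$ is the spectral gap and $\omega$ is the relative quantization variance.

| Reference | Objectives | Local updates | Stepsize | Further requirement |
|---|---|---|---|---|
| DGD [4] | convex | $K=1$ | $(2-\mu)/L$ | $\omega=0$ |
| G-QPRSGD [1] | non-convex | yes | $O(p/(KL))$ | $4\omega\mu^2<p^2$ |
| OLDSGD [3] | non-convex | yes | $O(p/(KL))$ | $\omega=0$ |
| **This paper, sufficient** | convex | any $K$ | $1/L$ | $\mu^2+\mu+8\omega<1$ |
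| **This paper, necessary** | convex | any $K$ | any fixed $\gamma\le1/L$ | $\mu^2+\mu+\omega\le1$ |

We make three contributions.

- We prove a convergence bound under $\mu^2+\mu+8\omega<1$ for all $K$ and all $\gamma\le1/L$, with stochastic gradients and heterogeneous data. For identical data and a constant spectral gap, it matches the tight rate of unquantized Local SGD.
- For every $W$ with $\mu^2+\mu+\omega>1$, we construct instances that diverge exponentially. Without quantization, this gives an exact characterization. On large complete graphs the threshold remains sharp for identical data.
- We show that convergence to a single point is a much stronger demand. For heterogeneous data, its threshold is $\mu=\Theta(1/K)$.

Section II reviews earlier work, and Section III fixes the setting. Section IV proves the convergence bound, Section V constructs the divergent instances, and Section VI concludes.

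## II. Related Work

**Gossip with stale mixing.** For $K=1$ and lossless messages, G-QPRSGD is decentralized gradient descent (DGD), whose stepsize condition is due to Yuan, Ling and Yin [4]. With quantization it is DCD-PSGD [5]. For $K=1$, Zhang et al. [6] gave a quantizer condition that involves only $\lambda_M(W)$. Without quantization, G-QPRSGD has the same update as OLDSGD [3], and for $W=\mathbf 1\mathbf 1^\top/M$ it has that of CoCoD-SGD [2]. Our results therefore apply to both. The guarantees in [1]–[3] cover non-convex objectives, which ours do not.

**Local updates with large stepsizes.** Koloskova et al. [7] analyze gossip applied after the local updates. With exact averaging and identical convex objectives, Local SGD admits a stepsize of order $1/L$, and its rate is tight [8], [9]. Khaled et al. [10] add an outer learning rate. For a fixed outer rate above one, their stepsize is again $O(1/(KL))$.

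**Iterated gradient maps.** Compositions of gradient steps are averaged operators [11], with coefficients that are tight for general compositions [12]. They need not be gradient maps [13]. Baillon [14] introduced planar convex functions whose gradient flow turns with little loss of norm, and Güler [15] applied them to proximal iterations. Lemma 3 adapts Baillon's idea. Comparing an iterate with an earlier one, as in Lemma 1(c), is familiar from last-iterate analysis [16]. To our knowledge, the threshold obtained here is new.

## III. Preliminary

**Problem Setting.** A network of $M\ge2$ workers minimizes $F=\frac1M\sum_mF_m$ over $\mathbb R^d$.

**Assumption 1.** Each $F_m$ is convex and $L$-smooth, and $F$ has a minimizer $x^*$ with $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\kappa^2$. Given the past, the stochastic gradients are unbiased, independent across workers, and have variance at most $\sigma^2$.

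**Assumption 2.** The matrix $W$ is symmetric and doubly stochastic, and $p:=1-\lambda_2(W)>0$. Thus $p\le\mu\le2$.

**Quantization Method.** We use only the two properties of QSGD [17] that are used in [1].

**Assumption 3.** Given everything computed before the quantization step of a round, each worker's quantizer satisfies $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2$.

QSGD with $s$ levels has $\omega=d/(4s^2)$. Workers may use different quantizers and may share random bits.

**Definition and Notation.**

- $A=I-W$ and $\Pi=I-\mathbf 1\mathbf 1^\top/M$.
- Models are the columns of $d\times M$ matrices. The norm $\|X\|$ is the Frobenius norm, and $\|X\|_B^2=\operatorname{tr}(XBX^\top)$.
- $[\![Z_n]\!]=\big(\sum_{n=1}^N\mathbb E\|Z_n\|^2\big)^{1/2}$ for a random sequence.
- $D_m(x)=F_m(x)-F_m(x^*)-\langle\nabla F_m(x^*),x-x^*\rangle$. This function is convex, $L$-smooth and nonnegative, and $\frac1M\sum_mD_m=F-F(x^*)$.
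- $O(\cdot)$ hides absolute constants.

## IV. G-QPRSGD with Many Local Updates

### A. Model

Round $n$ starts from models $X_n$ and has three steps.

- **(Compute):** Each worker takes $K$ stochastic gradient steps of size $\gamma$. This gives $X_{n;0}=X_n,\dots,X_{n;K}=:Y_n$, with columns $x_{n;k}^{(m)}$ and column averages $\bar x_{n;k}$.
- **(Push):** Each worker quantizes and sends its column of $\Delta_n=(X_nW+Y_n-X_n)-X_n$.
- **(Update):** The quantized columns are added to the models.

Writing $C_n$ for the quantization error, we have
$$\Delta_n=Y_n-X_n(I+A),\qquad X_{n+1}=X_n+\Delta_n+C_n.\tag{1}$$
We allow different initial models and put $R^2=\frac1M\sum_m\|x_{1;0}^{(m)}-x^*\|^2$. After a translation, $x^*=0$.

### B. Theoretical Analysis

We first collect the facts about gradient descent that we need. The third compares the outputs of consecutive rounds, and it does not deteriorate as $K$ grows.

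**Lemma 1.** *Let $f$ be convex and $L$-smooth with minimum $f(0)=0$. Let $\gamma\le1/L$, $\phi(x)=x-\gamma\nabla f(x)$ and $\Phi=\phi^K$.*

*(a) The map $\phi$ is nonexpansive, and $\|\phi(x)\|^2\le\|x\|^2-2\gamma f(x)$.*

*(b) For $0\le k\le K$, $\|\phi^k(x)-x\|\le2\|\Phi(x)-x\|$.*

*(c) For arbitrary $x_1,\dots,x_N$, put $y_n=\Phi(x_n)$ and $y_0=0$. Then*
$$\sum_{n=1}^N\|y_n-y_{n-1}\|^2\le\sum_{n=1}^N\|x_n-y_{n-1}\|^2.$$

Sums over $n,k,m$ range over $1\le n\le N$, $0\le k<K$ and $1\le m\le M$. Define
$$\mathcal E=\frac{R^2}{\gamma KN}+\gamma\sigma^2+\frac{\gamma K\kappa^2}{p},\qquad u^2=\gamma KNM\mathcal E,$$
$$g=[\![\Delta_n]\!],\qquad S^2=\sum_n\mathbb E\|X_n\|^2_{2A+A^2},\qquad \ell=2\gamma\sum_{n,k,m}\mathbb ED_m(x^{(m)}_{n;k}).$$
All of these are finite. The nonzero eigenvalues of $A$ lie in $[p,\mu]$, so
$$[\![X_nA]\!]^2\le\frac{\mu}{2+\mu}S^2,\qquad[\![X_n\Pi]\!]^2\le\frac{S^2}{2p}.\tag{2}$$

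Let $\hat X_{n;k}$ be obtained from $X_n$ by $k$ exact gradient steps on the functions $D_m$, and let $\hat Y_n=\hat X_{n;K}$. The next lemma compares the algorithm with these trajectories.

**Lemma 2.** *If $\gamma\le1/L$ and $\mu\le1$, then for $0\le k\le K$,*
$$[\![X_{n;k}-\hat X_{n;k}]\!]\le\sqrt2\,u,\qquad[\![X_{n;k}\Pi]\!]=O\big((u+g+S)/\sqrt p\big).$$

Both lemmas are proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, suppose that $\gamma\le1/L$ and*
$$\epsilon:=1-\mu-\mu^2-8\omega>0.$$
*Then, for all $N,K\ge1$,*
$$\frac1{NKM}\sum_{n,k,m}\mathbb ED_m(x^{(m)}_{n;k})=O\Big(\frac{\mathcal E}{\epsilon^2}\Big),$$
$$V:=\frac1{NKM}\sum_{n,k,m}\mathbb E\|x^{(m)}_{n;k}-\bar x_{n;k}\|^2=O\Big(\frac{\gamma K}{p}\cdot\frac{\mathcal E}{\epsilon^2}\Big).$$

*Proof.* Write $\mathcal R$ for any term that is $O(u(u+g+S))$, and set $Y_0=\hat Y_0=0$.

*Step 1: the updates control the disagreement.* Let $b_m=\nabla F_m(0)$, and let $\phi_m$ be the gradient step of $D_m$. A local step $x\to x'$ of worker $m$ has conditional mean $\phi_m(x)-\gamma b_m$. Lemma 1(a) therefore gives
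$$\mathbb E\|x'\|^2\le\mathbb E\|x\|^2-2\gamma\,\mathbb ED_m(x)-2\gamma\,\mathbb E\langle b_m,x'\rangle+\gamma^2\sigma^2 .$$
We sum over $n,k,m$. Since $\sum_mb_m=0$, the inner products contribute at most
$$2\gamma K\sqrt{NM}\,\kappa\max_{k\le K}[\![X_{n;k}\Pi]\!].$$
This is $\mathcal R$, by Lemma 2 and $\gamma K\sqrt{NM}\kappa\le\sqrt p\,u$. Hence
$$\sum_n\mathbb E\big(\|Y_n\|^2-\|X_n\|^2\big)\le-\ell+\mathcal R.$$

On the other hand, expanding $Y_n=X_n(I+A)+\Delta_n$ gives
$$\|Y_n\|^2-\|X_n\|^2=\|X_n\|^2_{2A+A^2}+\|X_n+\Delta_n\|_{I+A}^2-\|X_n\|_{I+A}^2-\|\Delta_n\|_A^2 .$$
By Assumption 3,
$$\mathbb E\|X_n+\Delta_n\|_{I+A}^2\ge\mathbb E\|X_{n+1}\|_{I+A}^2-(1+\mu)\omega\,\mathbb E\|\Delta_n\|^2.$$
The sum over $n$ telescopes, and $\|X_1\|^2\le u^2$. Thus
$$S^2+\ell\le\big(\mu+(1+\mu)\omega\big)g^2+\mathcal R.\tag{3}$$

*Step 2: the disagreement controls the motion of the local outputs.* Applying Lemma 1(c) to each column gives $[\![\hat Y_n-\hat Y_{n-1}]\!]\le[\![X_n-\hat Y_{n-1}]\!]$. By Lemma 2,
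$$[\![Y_n-Y_{n-1}]\!]\le[\![X_n-Y_{n-1}]\!]+3\sqrt2\,u .$$
From (1), $X_{n+1}-Y_n=C_n-X_nA$, and these two terms are uncorrelated. Squaring and using (2), we get
$$[\![Y_n-Y_{n-1}]\!]^2\le\omega g^2+\frac{\mu}{2+\mu}S^2+\mathcal R.\tag{4}$$

*Step 3: this motion controls the updates.* From (1),
$$\Delta_{n+1}=(Y_{n+1}-Y_n)-\big(\Delta_nA+C_n(I+A)\big),$$
and $\Delta_1=(Y_1-Y_0)-X_1(I+A)$. Because $\varphi^{-2}+\varphi^{-1}=1$, we have $\|a-b\|^2\le\varphi^2\|a\|^2+\varphi\|b\|^2$. Therefore
$$g^2\le\varphi^2[\![Y_n-Y_{n-1}]\!]^2+\varphi\big(\mu^2+(1+\mu)^2\omega\big)g^2+\mathcal R.\tag{5}$$

*Step 4: combining the bounds.* Inequalities (3)–(5) give $g^2\le(\Lambda_0+\Lambda_1\omega)g^2+\mathcal R$, where
$$\Lambda_0=\varphi\mu^2+\frac{\varphi^2\mu^2}{2+\mu}=\mu^2+\mu\Big[\frac\mu\varphi+\frac{\varphi^2\mu}{2+\mu}\Big],$$
$$\Lambda_1=\varphi(1+\mu)^2+\varphi^2\Big(1+\frac{\mu(1+\mu)}{2+\mu}\Big).$$
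The square bracket and $\Lambda_1$ both increase with $\mu$. At $\mu=1/\varphi$ they equal $1$ and $\varphi^3+\varphi^2+1<8$, respectively. Since $\epsilon>0$ forces $\mu<1/\varphi$, we obtain $\epsilon g^2\le\mathcal R$.

By (3), $S=O(u+g)$. Hence $g=O(u/\epsilon)$, and then $S^2+\ell=O(u^2/\epsilon^2)$. The bound on $\ell$ is the first claim, and Lemma 2 gives the second. ∎

Under the uniform heterogeneity bound of [1], we also obtain a rate for the average model. The proof is in Appendix B.

**Corollary 1.1.** *Under Theorem 1, suppose that the workers quantize independently and that $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$. Then*
$$\frac1{NK}\sum_{n,k}\mathbb EF(\bar x_{n;k})-F(x^*)=O(\epsilon^{-2})\Big[\frac{R^2}{\gamma KN}+\min\Big\{1,\frac1M+\frac{\gamma KL}p\Big\}\Big(\gamma\sigma^2+\frac{\gamma K\kappa^2}p\Big)\Big].$$

**Linear Speedup.** For $\kappa=0$ and constant $\epsilon$, optimizing over $\gamma\le1/L$ gives
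$$O\Big(\frac{LR^2}{NK}+\frac{\sigma R}{\sqrt{NKM}}+\min\Big\{\frac{\sigma R}{\sqrt{NK}},\Big(\frac{L\sigma^2R^4}{pKN^2}\Big)^{1/3}\Big\}\Big).$$
For constant $p$, this is the tight rate of Local SGD with exact averaging [9]. With a stepsize $O(p/(KL))$, the first term would be at least of order $LR^2/(pN)$, which is larger by a factor $K/p$.

**Impact of the quantization level.** Replacing any $W$ by $(3I+W)/4$ gives $\mu\le1/2$. Then $s\ge4\sqrt d$ ensures $\epsilon\ge1/8$ for all $M$ and $K$. On a ring, the condition of [1] requires $s=\Omega(M^2\sqrt d)$.

## V. Divergent Instances

We rescale the objectives so that $L=1$. For a proper closed convex function $H$, the Moreau envelope $f(x)=\min_z\{H(z)+\frac12\|z-x\|^2\}$ is convex and 1-smooth. It has the same minimizers as $H$, and it is strongly convex if $H$ is. Its gradient step is [18]
$$x-\gamma\nabla f(x)=(1-\gamma)x+\gamma\operatorname{prox}_H(x).\tag{6}$$

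### A. Exponential Growth

The first lemma says that gradient descent can follow a half circle and end almost opposite its starting point. We identify $\mathbb R^2$ with $\mathbb C$. The proof is in Appendix C.

**Lemma 3.** *Let $0<\gamma\le1$, and let $\gamma K$ exceed a sufficiently large absolute constant. There is a convex $h:\mathbb C\to[0,\infty)$, positively homogeneous of degree two, such that the sequence*
$$\zeta_0=1,\qquad z_k=\operatorname{prox}_h(\zeta_k),\qquad\zeta_{k+1}=(1-\gamma)\zeta_k+\gamma z_k$$
*has the following properties.*

*(a) $\zeta_K=-r$, where $3/4\le r\le1$ and $1-r=O(1/\log(\gamma K))$.*

*(b) For $0\le k<K$, we have $|z_k|\le1$, $h(z_k)>0$ and $h(-1-\operatorname{Re}z_k)\le h(z_k)$.*

Two copies of $h$ make the local phase act as alternating near-reflections in the two walls of a wedge.

**Lemma 4.** *In the setting of Lemma 3, let $3\mu+r>2$. There is a convex 1-smooth $f$ on $\mathbb R^4$, minimized at $0$, whose $K$-step map $\Phi$ is positively homogeneous and commutes with a linear isometry $\Theta$. Moreover, some $x_\circ\ne0$ satisfies $r\|x_\circ\|\le\|\Phi(x_\circ)\|\le\|x_\circ\|$ and*
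$$\Phi(x_\circ)-\mu x_\circ=q\,\Theta x_\circ,\qquad q=\sqrt{\tfrac12(\mu+r)(2\mu+r-1)}.\tag{7}$$

*Proof.* Define $c>0$ by $c^2=(\mu+r)/(2(2\mu+r-1))$. The hypothesis gives $c<1$, so there are unit vectors $n_\pm\in\mathbb R^2$ with $\langle n_+,n_-\rangle=-c$. For $x=(y,t_+,t_-)\in\mathbb R^2\times\mathbb R\times\mathbb R$, put
$$Z_\pm(x)=\langle n_\pm,y\rangle+it_\pm,\qquad H=\max\{h\circ Z_+,\,h\circ Z_-\}.$$
The pair $(Z_+,Z_-)$ determines $x$. Let $f$ be the envelope of $H$, and let $\Theta$ be the isometry that exchanges $Z_+$ and $Z_-$. The homogeneity and symmetry of $\Phi$ follow from those of $H$.

Let $x_\circ$ have $(Z_+,Z_-)=(1,-2c)$. First run (6) from $x_\circ$ with $h\circ Z_+$ in place of $H$. All motion is then along $n_+$ and $t_+$. So the $k$-th iterate has $Z_+=\zeta_k$, and its proximal point has
$$(Z_+,Z_-)=\big(z_k,\,-c(1+\operatorname{Re}z_k)\big).$$
By Lemma 3(b), $H=h\circ Z_+$ at this point, while $H\ge h\circ Z_+$ everywhere. It is therefore also the proximal point for $H$, and the two iterations coincide.

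It follows that $\Phi(x_\circ)$ has coordinates $(-r,-c(1-r))$. Hence $\Phi(x_\circ)-\mu x_\circ$ has coordinates
$$\big(-(\mu+r),\;c(2\mu+r-1)\big)=q\,(-2c,1),$$
which is (7). Finally, $\|\Phi(x_\circ)\|^2=\|x_\circ\|^2-(1-r^2)$ and $\|x_\circ\|\ge1$ give the norm bounds. ∎

**Theorem 2.** *Let $W$ be any mixing matrix, and let $\omega\ge0$ satisfy $\mu^2+\mu+\omega>1$. There is $t_0=t_0(\mu,\omega)$ with the following property. Whenever $\gamma\le1/L$ and $\gamma KL\ge t_0$, there are convex $L$-smooth objectives with a common minimizer, initial models, and quantizers satisfying Assumption 3, for which $\mathbb E\|X_n\Pi\|^2$ grows exponentially under exact gradients.*

*If $\mu^2+\mu>1$, then in addition:*

*(a) No quantization is needed, and one can take $\log t_0=O(1/(\mu^2+\mu-1))$.*

*(b) If $W=(1-\mu)I+\mu\mathbf 1\mathbf 1^\top/M$ with $\mu\le1$, and $M$ is large enough in terms of $K$ and $\gamma L$, all workers can have the same objective.*

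*Proof.* Take a unit vector $v$ with $Av=\mu v$. It is orthogonal to $\mathbf 1$. For a function $f$ whose $K$-step map $\Phi$ is positively homogeneous, let $F_m(x)=f(x)$ if $v_m\ge0$ and $F_m(x)=f(-x)$ otherwise. Without quantization, (1) maps
$$xv^\top\longmapsto T(x)\,v^\top,\qquad T(x):=\Phi(x)-\mu x.\tag{8}$$

Suppose that $\mu^2+\mu>1$, and take $f$ from Lemma 4. Then $T^n(x_\circ)=q^n\Theta^nx_\circ$, and
$$q^2=\mu^2+\mu-O(1/\log(\gamma K)).$$
For $\gamma K$ as in (a), we have $q>1$. Starting from $X_1=x_\circ v^\top$ then gives $\|X_n\Pi\|=q^{n-1}\|x_\circ\|$. This proves (a).

For (b), take unit vectors $s_1,\dots,s_M$ that sum to zero and have pairwise inner products $-1/(M-1)$. Let $y\in\mathbb R^2\otimes\mathbb R^M$, introduce $2M$ real coordinates $t_{j,\pm}$, and set
$$Z_{j,\pm}=\langle n_\pm\otimes s_j,y\rangle+it_{j,\pm},\qquad H=\max_{j,\pm}h\circ Z_{j,\pm}.$$
Every worker uses the envelope of $H$. For worker $m$, embed the trajectory of Lemma 4 by $y\mapsto y\otimes s_m$ and $t_\pm\mapsto t_{m,\pm}$.

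At the proximal points of the first round, each $Z_{j,\pm}$ with $j\ne m$ has modulus at most $2/(M-1)$. Since $h$ is continuous, $h(0)=0$ and $h(z_k)>0$, these terms do not affect the maximum when $M$ is large. By symmetry and homogeneity, the same holds in later rounds. At the start of each round the $t$-coordinates vanish, so the models sum to zero and $X_nA=\mu X_n$. Each worker therefore follows the orbit in (a).

The remaining case, $\mu^2+\mu\le1<\mu^2+\mu+\omega$, is proved in Appendix D. ∎

**Remark 1 (strong convexity).** In (a) and (b), the objectives can be made strongly convex. Construct $f$ with smoothness $L/2$, and replace it by $(1-\gamma\delta)f+\frac\delta2\|x\|^2$ for a small $\delta>0$. This multiplies $\Phi$ by $\eta=(1-\gamma\delta)^K$. If the wedge is built for $\mu/\eta$, the growth factor is $\eta\,q(\mu/\eta)$, which exceeds one for small $\delta$.

**Remark 2 (a common initial model).** Arbitrarily weak gradient noise can replace the unequal initial models in (a) and (b). Start all workers at $0$. At the origin, let worker $m$'s stochastic gradient be $0$ or $\pm\delta$ times its initial model above, each with probability $1/3$. Elsewhere let it be exact. With positive probability, the first round ends on a positive multiple of the divergent orbit.

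We can now answer the opening question exactly. Call $W$ *safe for $K$* if, with exact gradients and lossless messages, $D_m(x^{(m)}_{n;0})\to0$ and $X_n\Pi\to0$ for all convex $L$-smooth objectives with a common minimizer and all initial models.

**Corollary 2.1.** *Fix any $\gamma\in(0,1/L]$. A mixing matrix is safe for every $K$ if and only if*
$$\lambda_M(W)\ge\frac{3-\sqrt5}2 .$$
*More precisely, it is safe for $K$ if $\mu\le\frac1\varphi+\frac1{50\ln(eK)}$. For large $\gamma KL$, it is unsafe if $\mu\ge\frac1\varphi+\frac{C}{\ln(\gamma KL)}$, where $C$ is an absolute constant.*

The negative statements follow from Theorem 2(a). The positive ones are proved in Appendix E.

**Choice of $W$.** An even ring with neighbour weight $w$ has $\mu=4w$, so it is safe for all $K$ exactly when $w\le1/(4\varphi)\approx0.1545$. The usual weights $1/3$ and $1/4$ both fail. So does the full averaging of CoCoD-SGD, which has $\mu=1$.

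### B. Persistent Oscillation

For heterogeneous data, Theorem 1 bounds the average error but does not say that the models converge. In general they do not.

**Theorem 3.** *Use exact gradients, lossless messages and $\gamma=1/L$.*

*(a) If $\mu<2/(K+1)$, then $X_n$ converges for all strongly convex $L$-smooth objectives.*

*(b) If $K\ge3$ and $\mu>1-\cos^K(\pi/K)$, there are such objectives and initial models for which $X_n$ does not converge. This applies whenever $K\ge3$ and $\mu>\pi^2/(2K)$.*

Part (a) is the standard averaged-operator argument [11]. Both parts are proved in Appendix F.

**Effect of $K$.** For $K=8$, part (b) already applies when $\lambda_M(W)=1/2$, which is well inside the region of Theorem 1. Thus Theorem 1 cannot be obtained by showing that the round map is averaged or contractive.

## VI. Conclusion

This paper identifies the mixing matrices for which G-QPRSGD is stable on smooth convex problems at a fixed stepsize and any number of local updates. The threshold is $\lambda_M(W)=(3-\sqrt5)/2$. Above it, the tolerable quantization variance lies between $(1-\mu-\mu^2)/8$ and $1-\mu-\mu^2$.

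The exact variance remains open, as does the threshold for identical data on a given small graph. The divergence results concern the worst case. They need a very large $K$, which Corollary 2.1 shows to be unavoidable near the threshold. The quantizer in Appendix D satisfies Assumption 3 but is not QSGD.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* A gradient step with $\gamma\le1/L$ is firmly nonexpansive [18]. Smoothness and convexity give the standard inequalities
$$\langle\nabla f(x),x\rangle\ge f(x)+\tfrac1{2L}\|\nabla f(x)\|^2,\qquad f(\phi(x))\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2.\tag{9}$$
Expanding $\|\phi(x)\|^2$ and using the first inequality proves (a).

The second inequality and convexity give, for every $z$,
$$2\gamma\big(f(\phi(x))-f(z)\big)\le\|x-z\|^2-\|\phi(x)-z\|^2.$$
The values of $f$ decrease along the trajectory, so summing yields
$$\|\phi^k(x)-z\|^2\le\|x-z\|^2-2\gamma k\big(f(\phi^k(x))-f(z)\big).$$
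With $z=\Phi(x)$ we get $\|\phi^k(x)-\Phi(x)\|\le\|x-\Phi(x)\|$, which implies (b). For (c), take $k=K$, $x=x_n$ and $z=y_{n-1}$, and sum over $n$. The function values telescope to $f(y_N)\ge0$. ∎

*Lemma 2.* Fix $n$ and $m$, and let $b_m=\nabla F_m(0)$ and $\delta_k^2=\mathbb E\|x^{(m)}_{n;k}-\hat x^{(m)}_{n;k}\|^2$. Nonexpansiveness gives
$$\delta_{k+1}^2\le(\delta_k+\gamma\|b_m\|)^2+\gamma^2\sigma^2.$$
By induction, $\delta_k\le k\gamma\|b_m\|+\sqrt k\,\gamma\sigma$. Squaring, summing over $n,m$ and using $p\le1$ proves the first bound.

Next, $Y_n-X_n=\Delta_n+X_nA$. By Lemma 1(b) and (2),
$$[\![\hat X_{n;k}-X_n]\!]\le2[\![\hat Y_n-X_n]\!]\le2(\sqrt2\,u+g+S).$$
Adding the first bound and $[\![X_n\Pi]\!]\le S/\sqrt{2p}$ proves the second. ∎

### B. Proof of Corollary 1.1

Let $\mathcal G$ denote the left side. At a given local step, write $x_m$ for the models, $\bar x$ for their average, and $\nu=\frac1M\sum_m\|x_m-\bar x\|^2$.

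Convexity gives $D_m(\bar x)\le D_m(x_m)-\langle\nabla D_m(\bar x),x_m-\bar x\rangle$. The vectors $\nabla D_m(\bar x)-\nabla F(\bar x)$ have root mean square at most $2\kappa$. Averaging over $m$,
$$F(\bar x)-F(0)\le\frac1M\sum_mD_m(x_m)+2\kappa\sqrt\nu .$$
Theorem 1 and $\gamma K\kappa^2/p\le\mathcal E$ then give $\mathcal G=O(\mathcal E/\epsilon^2)$.

For a second bound, put $d_m=\nabla D_m(x_m)$. By (9) and smoothness,
$$\langle d_m,\bar x\rangle\ge D_m(\bar x)-\tfrac L2\|x_m-\bar x\|^2+\tfrac1{2L}\|d_m\|^2 .$$
The next average $\bar x'$ has conditional mean $\bar x-\frac\gamma M\sum_md_m$. Hence, conditionally,
$$\mathbb E\|\bar x'\|^2\le\|\bar x\|^2-2\gamma\big(F(\bar x)-F(0)\big)+\gamma L\nu+\gamma^2\sigma^2/M .$$
Gossip preserves the average. Over all rounds, independent quantization adds at most $\omega g^2/M^2$ to its second moment. Telescoping and using $g=O(u/\epsilon)$,
$$\mathcal G\le\frac{R^2+\omega g^2/M^2}{2\gamma KN}+\frac{LV}2+\frac{\gamma\sigma^2}{2M}=O\Big(\frac{R^2}{\gamma KN}+\Big(\frac1M+\frac{\gamma KL}p\Big)\frac{\mathcal E}{\epsilon^2}\Big).$$
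The smaller of the two bounds gives the corollary. ∎

### C. Proof of Lemma 3

Define $\beta$ by $\gamma K=7\beta e^{2\pi\beta}$, and assume $\beta\ge200$. Put
$$\tau(\theta)=\beta^{-2}e^{-2\beta\theta},\qquad h_0(z)=\tfrac12\tau(\arg z)|z|^2\quad(\operatorname{Im}z\ge0),$$
and let $h_0=+\infty$ below the real axis. On the half-plane, the gradient of $h_0$ is $\tau(1-i\beta)z$. Its Hessian in the polar frame is
$$\tau\begin{pmatrix}1&-\beta\\-\beta&1+2\beta^2\end{pmatrix}\succ0,$$
so $h_0$ is closed and convex. Let $\alpha_0=\arctan\frac{\beta\tau(\pi)}{1+\tau(\pi)}$, and note that $\beta\alpha_0\le e^{-2\pi\beta}$.

*One step.* Let $\zeta\ne0$ have argument in $[-\alpha_0,\pi]$, and let $z=\operatorname{prox}_{h_0}(\zeta)$. Some direction in the half-plane has positive inner product with $\zeta$, so $z\neq0$. With $\tau=\tau(\arg z)$, optimality reads
$$\zeta=z+\tau(1-i\beta)z-i\nu,$$
where $\nu\ge0$, and $\nu=0$ unless $z$ is real. If $z$ were positive, we would have $\arg\zeta<-\alpha_0$, because $\tau(0)>\tau(\pi)$. Therefore $\zeta=z(1+w)$ with $w=\tau-i\chi$, and one of two cases holds:

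- *Interior step:* $0<\arg z<\pi$ and $\chi=\beta\tau$.
- *Boundary step:* $\arg z=\pi$, $0\le\chi\le\beta\tau$ and $\arg\zeta\ge\pi-\alpha_0$.

In both cases $|w|^2\le2\tau$ and $1\le|1+w|^2\le5/4$. The next point $\zeta'$ lies on the segment from $\zeta$ to $z$, so $|\zeta'|\le|\zeta|$ and $\arg\zeta\le\arg\zeta'\le\pi$.

The ratio $\zeta'/\zeta=1-\gamma w/(1+w)$ has real part in $[1-3\gamma\tau,1]$ and imaginary part at least $\frac45\gamma\chi$. So $|\zeta'|\ge(1-3\gamma\tau)|\zeta|$, and an interior step increases the argument by at least $\frac12\gamma\beta\tau$.

*All $K$ steps.* Start from $e^{-i\alpha}$ with $0\le\alpha\le\alpha_0$. The total rotation is less than $3.5$, so the sum of $\gamma\tau$ over interior steps is less than $7/\beta$. Since $\gamma K\tau(\pi)=7/\beta$, some step is a boundary step. Hence $\arg\zeta_K\in[\pi-\alpha_0,\pi]$.

The sum of $\gamma\tau$ over all steps is at most $14/\beta$. It follows that $1-42/\beta\le|\zeta_k|\le1$ and $2/3\le|z_k|\le1$.

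The continuous function $\alpha\mapsto\arg\zeta_K+\alpha$ is at most $\pi$ at $0$ and at least $\pi$ at $\alpha_0$. Choose $\alpha$ where it equals $\pi$. Set $h_1(z)=h_0(e^{-i\alpha}z)$ and rotate the trajectory by $e^{i\alpha}$. This proves (a) for $h_1$.

For (b), write the rotated point as $z_k=-|z_k|e^{-i\psi}$, with $\psi\in[-\alpha,\pi]$. The required inequality is
$$1-|z_k|\cos\psi\le|z_k|e^{\beta\psi}.$$
We have $\cos\psi+e^{\beta\psi}\ge2$ for $\psi\ge0$, and $\cos\psi+e^{\beta\psi}\ge3/2$ for $-\alpha\le\psi\le0$. Since $|z_k|\ge2/3$, the inequality holds.

*A finite function.* Let $a_k=\zeta_k-z_k\in\partial h_1(z_k)$. Homogeneity gives $\langle a_k,z_k\rangle=2h_1(z_k)>0$, and $h_1(z)\ge t\langle a_k,z\rangle-t^2h_1(z_k)$ for all $t\ge0$. Maximizing over $t$,
$$h(z):=\max_{0\le k<K}\frac{\max\{0,\langle a_k,z\rangle\}^2}{4h_1(z_k)}\le h_1(z).$$
At $z_k$, the $k$-th term has value $h_1(z_k)$ and gradient $a_k$. So $h$ generates the same trajectory and satisfies (a) and (b). ∎

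### D. The Quantized Case of Theorem 2

Assume that $\mu^2+\mu\le1<\mu^2+\mu+\omega$. We first find $f$ and a unit vector $x_\circ$ such that, with $T$ as in (8),
$$\Sigma:=\sum_{i\ge0}\|T^{i+1}x_\circ-T^ix_\circ\|^2>1/\omega.\tag{10}$$
It suffices to have $\liminf\Sigma\ge1/(1-\mu-\mu^2)$ as $\gamma K\to\infty$, reading $1/0$ as $\infty$.

If $\mu^2+2\mu\le1$, take $f(x)=\frac12\|x\|^2$. Then $T\to-\mu I$, and
$$\Sigma\to\frac{1+\mu}{1-\mu}\ge\frac1{1-\mu-\mu^2}.$$

Otherwise $\mu>1/3$, and we use Lemma 4 with $x_\circ$ normalized. In the limit, $q^2\to\mu^2+\mu$ and $\|\Phi(x_\circ)\|\to1$. By (7), $2\langle\Phi(x_\circ),x_\circ\rangle\to(1-\mu)/\mu$. Consequently,
$$\|Tx_\circ-x_\circ\|^2\to1+\frac{(1+\mu)(\mu^2+2\mu-1)}\mu\ge1.$$
Since $\Sigma=\|Tx_\circ-x_\circ\|^2\sum_iq^{2i}$, the required limit bound follows.

By (10), there are an integer $P$ and $\theta>1$ such that
$$\psi(z)=\sum_{i=0}^{P-1}\theta^{-i}\|T^{i+1}z-T^iz\|^2\qquad\text{satisfies}\qquad\omega\psi(x_\circ)\ge\theta.$$
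Shifting the index gives $\psi(Tz)+\theta\|Tz-z\|^2\ge\theta\psi(z)$.

Now take the objective $\sum_{j=1}^Jf(x_j)$ on $J$ blocks, so that $T$ acts blockwise, and let $\Psi(x)=\sum_j\psi(x_j)$. The function $\sqrt\Psi$ vanishes at $0$ and is Lipschitz, with a constant independent of $J$. Moreover,
$$\sqrt{\Psi(x)}\ge\|\Phi(x)-(1+\mu)x\|\ge\mu\|x\|.$$

In each round, draw a shared uniform index $j$ and put $\xi=(e_j-\mathbf 1/J)\otimes x_\circ$. Worker $m$ uses
$$Q_m(z)=z+\operatorname{sgn}(v_m)\sqrt\omega\,\|z\|\,\xi.$$
Assumption 3 holds because $\mathbb E\xi=0$ and $\|\xi\|\le1$. The state keeps the form $xv^\top$, and
$$x^+=Tx+a\xi,\qquad a=\sqrt\omega\,\|Tx-x\|.$$

Let $x'$ be $Tx$ with block $j$ replaced by $ax_\circ$. Given $x$,
$$\mathbb E\Psi(x')=\big(1-\tfrac1J\big)\Psi(Tx)+a^2\psi(x_\circ)\ge\big(1-\tfrac1J\big)\theta\,\Psi(x),$$
$$\mathbb E\|x^+-x'\|^2\le\tfrac2J\big(\|Tx\|^2+a^2\big).$$
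By Minkowski's inequality, for some $C'$ independent of $J$,
$$\sqrt{\mathbb E\Psi(x^+)}\ge\Big(\sqrt{(1-1/J)\theta}-C'/\sqrt J\Big)\sqrt{\Psi(x)}.$$
The factor exceeds one for large $J$. Since $\Psi$ is comparable to the squared norm, $\mathbb E\|X_n\Pi\|^2$ grows exponentially from any $x\neq0$. ∎

### E. The Positive Part of Corollary 2.1

Here $\sigma=\kappa=\omega=0$ and $u^2=MR^2$. It suffices to bound $S$ and $\ell$ uniformly in $N$. The proof of Theorem 1 does this for $\mu<1/\varphi$.

Let $\mathcal H=\ln(eK)$, and suppose that $1/\varphi\le\mu\le1/\varphi+1/(50\mathcal H)$. Inequalities (3)–(5) still hold, and now $\mathcal R=O(u^2)$.

Along a local trajectory $x_0,\dots,x_K$, (9) gives $2\gamma D_m(x_k)\ge\sum_{j=k}^{K-1}\|x_{j+1}-x_j\|^2$. Summing over $k$ and applying Cauchy–Schwarz,
$$2\gamma\sum_{k<K}D_m(x_k)\ge\sum_{j<K}(j+1)\|x_{j+1}-x_j\|^2\ge\|x_K-x_0\|^2/\mathcal H .$$
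By (2) and (3), $[\![X_nA]\!]^2\le g^2/3+O(u^2)$. Hence
$$\mathcal H\ell\ge[\![\Delta_n+X_nA]\!]^2\ge\tfrac12g^2-[\![X_nA]\!]^2\ge\tfrac16g^2-O(u^2).$$

Inserting this into (3) lowers the coefficient $\Lambda_0$ in Step 4 by
$$\frac{\varphi^2\mu}{6(2+\mu)\mathcal H}\ge\frac1{6\varphi\mathcal H}>\frac1{10\mathcal H}.$$
Also $\Lambda_0(1/\varphi)=1$ and $\Lambda_0'<5$ on $[0,1]$, so $\Lambda_0(\mu)\le1+1/(10\mathcal H)$. The lowered coefficient is thus below one. Therefore $g$, $S$ and $\ell$ are bounded uniformly in $N$. ∎

### F. Proof of Theorem 3

(a) Let $\Phi$ act columnwise. Say that a map $B$ has constant $\theta$ if
$$\|BX-BX'\|^2\le\theta\langle BX-BX',X-X'\rangle\quad\text{for all }X,X'.$$
By Cauchy–Schwarz, these constants add under sums of maps. Firm nonexpansiveness of the $K$ steps gives
$$\|\Phi X-\Phi X'\|^2+\tfrac1K\|(I-\Phi)X-(I-\Phi)X'\|^2\le\|X-X'\|^2.$$
So $I-\Phi$ has constant $2K/(K+1)$, while $X\mapsto XA$ has constant $\mu$. The sum is below 2, so the round map is averaged. It has a fixed point, because $X\mapsto\Phi(X)(I+A)^{-1}$ is a contraction. In finite dimension, the iterates of an averaged map with a fixed point converge [18].

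(b) If $\mu\ge1$, use $f(x)=\frac12\|x\|^2$ in (8), which gives $T=-\mu I$. Otherwise, put $\varrho=(1-\mu)^{1/K}<\cos(\pi/K)$. For a large $a$ and $0\le k\le K$, define
$$w_k=\varrho^ke^{ik\pi/K},\qquad t_k=a2^{-k},\qquad x_k^\pm=(t_k,\pm w_k)\in\mathbb R^3.$$
Let
$$H(x)=\max_{1\le k\le K,\;\pm}\Big\{\tfrac12t_k^2+\langle x_{k-1}^\pm-x_k^\pm,\,x-x_k^\pm\rangle+\delta\|x-x_k^\pm\|^2\Big\}.$$

First set $\delta=0$ and evaluate the terms at $x_j^\pm$.

- The term $(j,\pm)$ equals $\frac12t_j^2$.
- The term $(j,\mp)$ is smaller by $2\varrho^{2j-1}(\cos(\pi/K)-\varrho)>0$.
- A term with $k\ne j$ is smaller by at least $\frac12(t_j-t_k)^2-4$, which is positive for large $a$.

These strict inequalities persist for small $\delta>0$. Then $H$ is strongly convex and $\operatorname{prox}_H(x_{j-1}^\pm)=x_j^\pm$. So $K$ gradient steps on its envelope send $(t_0,\pm1)$ to $(t_K,\mp(1-\mu))$.

Let $f$ be this envelope translated by $b$ in the first coordinate, where $\mu(t_0+b)=t_K-t_0$. Then $T=\Phi-\mu I$ exchanges the two points $(t_0+b,\pm1)$. Set $F_m(x)=v_m^2f(x/v_m)$ if $v_m\ne0$, and $F_m(x)=\frac12\|x\|^2$ otherwise. Relation (8) holds for these objectives, so $X_n$ has period two.

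Finally, $1-\cos^K(\pi/K)\le\pi^2/(2K)$ follows from $\cos x\ge1-x^2/2$ and Bernoulli's inequality. ∎
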